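# Identifying New Variants beyond Square-Root Sparsity: Knowledge Integration with a Prior Set of Known Recall in Ultra-High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohort studies are often analyzed with the help of a list of previously reported variants. Three difficulties arise when the aim is to establish a new variant: (1) the list covers few of the true variants; (2) it contains errors; (3) with $n$ participants, $d$ variants, $s$ nonzero effects and unknown correlations, the cohort alone determines a single effect only up to $n^{-1/2}+s\log d/n$. We show that a very incomplete list can remove the second term, provided that it includes each true variant independently with a known probability $\rho$.

We work in the linear model with Gaussian errors and a well-conditioned sub-Gaussian design of unknown covariance. Suppose that $d\ge n^3$, $s\to\infty$, $\sqrt n\ll s\log d\le n$, $\rho$ is bounded away from one, and the list has expected size $O(\rho s)$. Then the critical number $\rho s$ of known true variants is $(s\log d)^2/n$. Above this order, a polynomial-time procedure gives root-$n$ normal inference for every coefficient. Below it, no procedure attains the root-$n$ rate. We also obtain matching bounds on the cost of misspecifying $\rho$.

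**Keywords:** Debiased Lasso; Horvitz–Thompson estimator; Minimax rate; Prior information; Ultra-high dimensional data; Variable selection

## 1 Introduction

Traits such as body mass index are influenced by many variants, and most are too weak to be detected in one cohort. Wang et al. (2024) study 1,964 Framingham participants and 500,568 single nucleotide polymorphisms (SNPs), aided by a prior set of 103 SNPs from larger studies. Their Knowledge Integration Quantile Regression (KIQR) builds on the prior Lasso of Jiang et al. (2016). Its main findings are variants that had not been reported before. This raises a basic question: how can a short list of known variants help to establish a variant that is not on it? The theory of KIQR does not answer this, because it assumes an accurate prior estimate and, for selection, a minimum signal strength.

The obstacle is the combined confounding by weak variants. The debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) gives root-$n$ inference for one coefficient when $s\log d\ll\sqrt n$. Cai and Guo (2017) proved that its rate
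$$
n^{-1/2}+s\log d/n \tag{1}
$$
is optimal when the design covariance is unknown, $s\log d\lesssim n$, and $s\le d^{c}$ for some $c<1/2$. In the Framingham data, $\sqrt n/\log d$ is about 3. The established ways past this barrier restrict the design, through a known covariance or a sparse precision matrix (Javanmard and Montanari, 2018; Bellec and Zhang, 2022; Bradic et al., 2022).

Prior knowledge has been used to relax penalties (Vaswani and Lu, 2010), to order variables (Stokell and Shah, 2021), to weight $p$-values (Genovese et al., 2006), and to assist debiasing through an external model (Zhang et al., 2026). A list is usually read as information about its own members. Read in this way, a list that misses half of the true variants leaves the order of (1) unchanged.

We instead read the list as a *sample* of the true variants, and use the listed ones to estimate the confounding caused by the unlisted ones. Suppose that variants are listed independently, each true one with probability within a factor $1\pm\eta$ of a known recall $\rho$. Let the list have expected size at most $m$, where $m\ge\rho s\ge1$. In the linear model described in the abstract, if $m\log d\log n\le c\rho^2n$, we attain the rate
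$$
\frac1{\sqrt n}+\frac{s\log d}{n}\Big(\eta+\frac1{\sqrt{\rho s}}\Big). \tag{2}
$$
This rate is minimax when, in addition, $d\ge n^3$, $s\to\infty$ and $\rho$ is bounded away from one. Thus the second term of (1) is multiplied by the relative error of a survey of size $\rho s$.

For example, take $d=n^3$, $s=n^{3/4}$ and $\eta=0$. A random list of about $\sqrt n\log^3 n$ true variants, which is a vanishing fraction of them, reduces the error from $n^{-1/4}\log n$ to $n^{-1/2}$. In contrast, a list whose recall is only known to lie between 98% and 99% leaves the barrier in place. To our knowledge, this use of partial support information is new.

Several ingredients are borrowed. The weights are those of Horvitz and Thompson (1952), and the balancing program is that of Javanmard and Montanari (2014). Correcting a residual repeatedly with fresh batches follows the golfing scheme of Gross (2011). Estimating the bias of a first-order estimator is the idea behind higher-order influence functions (Robins et al., 2008). Randomly revealed labels are a familiar model in other problems (Elkan and Noto, 2008; Kanade et al., 2016). Our lower bounds extend the construction of Ren et al. (2015) and Cai and Guo (2017).

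Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Knowledge Integration Debiasing

### 2.1 Model for the Cohort and the Prior Set

We observe a prior set $S_p\subseteq\{1,\dots,d\}$ and data from the model
$$
y=X\beta_0+\epsilon ,
$$
where $X$ is $n\times d$ with rows $x_i^\top$. The support $S$ of $\beta_0$ has at most $s$ elements, where $s\ge1$. When the errors are i.i.d. and independent of $X$, every conditional quantile has slope vector $\beta_0$. This is the setting of the mimic study and Example 1 of Wang et al. (2024).

Variant $j$ is listed with an unknown probability $\pi_j$. The analyst supplies a working recall $\rho$, which is meant to equal $\pi_j$ for $j\in S$. For null variants, only the sum of the $\pi_j$ is restricted. The four scenarios simulated by Wang et al. have recalls $1$, $1/2$, $1/4$ and $0$. The recall is known by design if, for instance, a random fraction $\rho$ of all variants is screened by an assay that may give false positives but no false negatives.

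### 2.2 Approximation of the Bias

Let the target be $\xi^\top\beta_0$ for a unit vector $\xi$. Let $\tilde\beta$ be a sparse pilot estimate with error $\delta=\beta_0-\tilde\beta$. The debiased estimator $\xi^\top\tilde\beta+a_0^\top(y-X\tilde\beta)$ has error
$$
a_0^\top\epsilon-r_0^\top\delta,\qquad r_0=\xi-X^\top a_0 .
$$
One chooses $a_0$ so that $\|r_0\|_\infty\le\lambda\asymp\sqrt{\log d/n}$. The bound $|r_0^\top\delta|\le\lambda\|\delta\|_1$ then gives (1).

Outside the pilot support, $r_0^\top\delta$ is a sum over true variants, and $S_p$ samples its terms. Weighting the sampled terms by their inverse inclusion probabilities replaces $r_0^\top\delta$ by $v_1^\top\delta$, where $v_1$ is known and sparse. This is a linear functional of $\delta$ again, but with a loading of smaller Euclidean norm. We estimate it by the same debiasing step and repeat. Each repetition uses a fresh batch of the prior set, so that the sampling errors form a martingale.

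### 2.3 Computation

Split the participants into two halves $I_1$ and $I_2$. For an integer $T\ge1$, put
$$
q_1=\tfrac14,\qquad q_t=\tfrac1{4T}\ \ (2\le t\le T),\qquad Q_t=\sum_{l<t}q_l\le\tfrac12,\qquad p_t=\frac{\rho q_t}{1-\rho Q_t}.
$$
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\circ$ for the entrywise product.

**Algorithm 1 (Knowledge Integration Debiasing).**

1. Minimize $(2n)^{-1}\sum_{i\in I_1}(y_i-x_i^\top b)^2+\lambda\|b\|_1$, and set to zero the entries of absolute value at most $\lambda$. Call the result $\tilde\beta$, and its support $K_1$.
2. Independently place each $j\in S_p\setminus K_1$ in batch $B_t$ with probability $q_t$, for $1\le t\le T$, and discard it otherwise. Put $K_{t+1}=K_t\cup B_t$ and
$$
w_{tj}=\mathbf 1\{j\in K_t\}+p_t^{-1}\mathbf 1\{j\in B_t\}.
$$
3. Put $v_0=\xi$. For $t=0,\dots,T$, compute
$$
a_t=\arg\min\{\|a\|:\ \|v_t-X^\top a\|_\infty\le\lambda\|v_t\|\},
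$$
where $a$ must be supported on $I_2$ when $t\ge1$. Take $a_t=0$ if the program is infeasible. Put $r_t=v_t-X^\top a_t$ and, if $t<T$, put $v_{t+1}=w_{t+1}\circ r_t$.
4. With $a_+=a_1+\dots+a_T$, output
$$
\hat\theta=\xi^\top\tilde\beta+(a_0+a_+)^\top(y-X\tilde\beta).
$$

The algorithm solves one Lasso problem and $T+1$ convex quadratic programs. It does not use $s$, $m$ or $\eta$.

For $\xi=e_j$ we write $\hat\beta_j$ for the output, using the same batches for all $j$. Its standard error is $\widehat{\mathrm{se}}_j=\hat\sigma\|a_0\|$, where $\hat\sigma^2=|I_2|^{-1}\sum_{i\in I_2}(y_i-x_i^\top\tilde\beta)^2$.

## 3 Theoretical Properties

We use the following assumptions. The letters $c$ and $C$ denote positive constants that may change between occurrences.

- **(A1)** The indicators $\mathbf 1\{j\in S_p\}$ are independent of each other and of $(X,\epsilon)$. Their means satisfy $|\pi_j-\rho|\le\eta\rho$ for $j\in S$, and $\sum_{j=1}^d\pi_j\le m$. Here $\rho\in(0,1]$, $\eta\in[0,1]$ and $m\ge\rho s$.
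- **(A2)** The rows $x_i$ are i.i.d. and $d\ge n$. The sub-Gaussian norm of $x_i^\top b$ is at most $C\|b\|$ for all $b$, and the eigenvalues of $\Sigma=E[x_ix_i^\top]$ lie in $[c,C]$.
- **(A3)** The errors are i.i.d. $N(0,\sigma^2)$ and independent of $X$, with $\sigma\in[c,C]$.

The first result is a finite-sample bound for any fixed design satisfying the restricted eigenvalue condition
$$
\|b\|\le Ln^{-1/2}\|X_{I_2}b\|+\lambda\|b\|_1\qquad\text{for all }b\in\mathbb R^d. \tag{3}
$$

**Theorem 1.** *Assume (A1), condition on $(X,\epsilon)$, and suppose that (3) holds. Let $\kappa=\lambda^2(|K_1|+m/\rho^2)$ and $\alpha\in(0,1/3)$, and suppose that $T\kappa\le\alpha^2/40$. There is an event $\mathcal E$ of probability at least $1-3\alpha$, not depending on $\xi$, such that the following holds for every unit vector $\xi$. We have*
$$
\hat\theta-\xi^\top\beta_0=a_0^\top\epsilon+a_+^\top\epsilon+R,
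$$
*where $\|a_+\|\le 7L\alpha^{-1}\sqrt{\kappa/n}$ on $\mathcal E$, and for all $u>0$,*
$$
P\Big(\mathcal E,\ |R|>8\lambda\|\delta\|\sqrt{\frac{u}{\alpha\rho}}+(4\eta+2^{-T})\lambda\|\delta\|_1\Big)\le2e^{-u}.
$$

**Remark 1.** When $\eta=0$, the usual bias bound $\lambda\|\delta\|_1$ is replaced by $\lambda\|\delta\|/\sqrt\rho$, up to a term that is exponentially small in $T$. The theorem makes no assumption on the errors. Its proof applies to any pilot that does not use $S_p$, including penalized quantile regression. It uses (A1) only for variants outside $K_1$, so detected variants may be listed preferentially.

Two lemmas are needed for Theorem 1.

**Lemma 1.** *Under (3), for every $v\in\mathbb R^d$ there is a vector $a$ supported on $I_2$ with $\|a\|\le L\|v\|/\sqrt n$ and $\|v-X^\top a\|_\infty\le\lambda\|v\|$.*

**Lemma 2.** *Let $\Pi_0=1$ and $\Pi_t=\prod_{l=1}^t\lambda^2\|w_l\|^2$. Under the conditions of Theorem 1, with probability at least $1-2\alpha$,*
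$$
\Pi_t\le 40\,\kappa\,\alpha^{-2}4^{-t}\le4^{-t}/T\qquad\text{for all }1\le t\le T.
$$

We next turn to inference and discovery. Limits are taken as $n\to\infty$, along any sequence of models satisfying the assumptions.

**Theorem 2.** *Assume (A1)–(A3). Take $T=\lceil\log_2n\rceil$ and $\lambda=C_0\sqrt{\log d/n}$, with $C_0$ a sufficiently large constant.*

*(i) For each $\alpha\in(0,1)$ there are $c,C>0$ with the following property. If $m\log d\log n\le c\rho^2n$ and $n$ is large, then for each $j$, with probability at least $1-\alpha$,*
$$
|\hat\beta_j-\beta_{0j}|\le C\Big\{\frac1{\sqrt n}+\frac{s\log d}{n}\Big(\eta+\frac1{\sqrt{\rho s}}\Big)\Big\}.
$$

*(ii) Suppose that*
$$
m\log d\log n=o(\rho^2n),\qquad s\log d\,\{\eta+(\rho s)^{-1/2}\}=o(\sqrt n). \tag{4}
$$
*Then each $Z_j=(\hat\beta_j-\beta_{0j})/\widehat{\mathrm{se}}_j$ converges in law to $N(0,1)$. Moreover,*
$$
\max_j|Z_j|\le(1+o_p(1))\sqrt{2\log d},\qquad \max_j\frac{n\,\widehat{\mathrm{se}}_j^{\,2}}{\sigma^2(\Sigma^{-1})_{jj}}\le1+o_p(1).
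$$

**Remark 2.** Fix $\varepsilon>0$ and select variant $j$ when $|\hat\beta_j|>(1+\varepsilon)\,\widehat{\mathrm{se}}_j\sqrt{2\log d}$. Under (4), with probability tending to one, no null variant is selected and every variant with
$$
|\beta_{0j}|\ge(2+2\varepsilon)\,\sigma\sqrt{2(\Sigma^{-1})_{jj}\log d/n}
$$
is selected, whether or not it is listed. No minimum size is required of the other effects. A wholly wrong list corresponds to $\eta=1$. In that case part (i), under its condition on $m$ and with $\rho s\ge1$, still gives the prior-free rate (1).

The proof uses standard facts about the design and the pilot.

**Lemma 3.** *Assume (A2), (A3) and $s\log d=o(n)$, and take $\lambda$ as in Theorem 2. Then $\hat\sigma/\sigma\to1$ in probability, and with probability tending to one:*

*(a) condition (3) holds for both halves, with a constant $L$;*

*(b) $|K_1|\le Cs$, $\|\delta\|\le C\lambda\sqrt s$ and $\|\delta\|_1\le C\lambda s$;*

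*(c) for all targets $\xi=e_j$ simultaneously, $c\le n\|a_0\|^2\le(1+o(1))(\Sigma^{-1})_{jj}$.*

We now give the converse. Let $\mathcal P$ be the class of laws of $(X,y,S_p)$ that satisfy (A1)–(A3) with $x_i\sim N(0,\Sigma)$, eigenvalues of $\Sigma$ in $[1/2,3/2]$, and $\sigma^2\in[1/2,1]$. Put
$$
\Delta_1=\frac1{\sqrt n},\qquad
\Delta_2=\frac{s\log d}{n}\min\Big\{1,\ \eta+\frac1{\sqrt{\rho s}}\Big\},\qquad
\Delta_3=\frac1n\min\Big\{s\sqrt{\log d},\ \frac{\sqrt{m\log d}}{\rho},\ \sqrt{\frac n\rho}\Big\}.
$$

**Theorem 3.** *Suppose that $d\ge n^3$, $s\to\infty$, $s\log d\le n$ and $\rho\le\rho_0<1$. There is $c>0$, depending only on $\rho_0$, such that the following holds for large $n$. For every test of $\beta_{01}=0$ against $|\beta_{01}|\ge c\max(\Delta_1,\Delta_2,\Delta_3)$, the worst-case type I and type II errors over $\mathcal P$ sum to at least $1/2$.*

**Remark 3.** Thresholding an estimator gives a test, so Theorem 3 also bounds the estimation error. Under its assumptions:

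- If $\rho s\ge1$ and $m\log d\log n\le c\rho^2n$, then (2) is the minimax rate over $\mathcal P$.
- If $\eta$ is a positive constant, the barrier (1) remains, however close $\rho_0$ is to one. Hence no procedure adapts to an unknown recall in general.
- If $\rho\to0$, $s\sqrt{\log d}\gg\sqrt n$ and $m\log d\gg\rho^2n$, then $\sqrt n\Delta_3\to\infty$. So when $\rho\to0$ and $s\sqrt{\log d}\gg\sqrt n$, the first condition in (4) is necessary up to its factor $\log n$.

**Corollary 1.** *Under the assumptions of Theorem 3, let $\eta=0$ and $m=O(\rho s)$, and suppose that $N_*=(s\log d)^2/n\to\infty$. If $\rho s/N_*\to\infty$, the conclusions of Theorem 2(ii) hold. If $\rho s/N_*\to0$, no estimator of $\beta_{01}$ is root-$n$ consistent uniformly over $\mathcal P$.*

The recall can be estimated when the cohort finds enough true variants on its own.

**Corollary 2.** *Assume (A1)–(A3) with $\eta=0$ and an unknown recall $\rho_*$, and let $m\log d\log n=o(\rho_*^2n)$. Let $V\subseteq K_1$ be computed from $I_1$, and suppose that $P(V\subseteq S,\ |V|\ge k_n)\to1$, where $\rho_*k_n/\{1+(s\log d)^2/n\}\to\infty$. Then the conclusions of Theorem 2(ii) hold when Algorithm 1 is run with $\rho=|S_p\cap V|/|V|$.*

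By Lemma 3, the set $V=\{j:|\tilde\beta_j|>c\}$, with $c>0$ fixed, qualifies if at least $k_n$ effects exceed $2c$ in absolute value.

## 4 Discussion

A prior set can help to establish new variants even when it contains almost none of the true ones. In the regime of Corollary 1, what matters is that the set is a sample of known rate containing more than about $(s\log d)^2/n$ true variants. This suggests screening a random subset of variants, and reporting the recall of published lists.

The sampling assumption is a real restriction. Lists formed by significance in a study of the same trait favor large effects and need not satisfy it. Theorems 2 and 3 quantify the resulting loss through $\eta$.

Three questions remain open here. First, our upper bounds concern the linear model, and do not cover slopes that vary with the quantile level. The lower bounds do apply to any quantile regression class containing $\mathcal P$. Second, a factor $\log n$ separates the necessary and sufficient conditions on $m$ in the regime of Remark 3. Third, we have not determined the minimax rate when $m\log d$ exceeds $\rho^2n$.

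# Supplementary Materials

## A Theoretical Proofs

### A.1 Proof of Theorem 1

**Proof of Theorem 1.** Since $X^\top a_t=v_t-r_t$ and $v_t=w_t\circ r_{t-1}$,
$$
X^\top(a_0+a_+)=\xi+\sum_{t=1}^T(w_t-\mathbf 1)\circ r_{t-1}-r_T .
$$
We have $y-X\tilde\beta=X\delta+\epsilon$. Also $w_{tj}=1$ on $K_t$, and $\delta_j=0$ outside $S\cup K_1$. The stated decomposition therefore holds with
$$
R=\sum_{t=1}^T\sum_{j\in S\setminus K_t}(w_{tj}-1)\,r_{t-1,j}\,\delta_j-r_T^\top\delta. \tag{5}
$$

By Lemma 1, every program in Step 3 is feasible. Hence $\|v_t\|\le\|w_t\|\,\|r_{t-1}\|_\infty\le\lambda\|w_t\|\,\|v_{t-1}\|$, and induction gives
$$
\|v_t\|^2\le\Pi_t,\qquad \|r_t\|_\infty^2\le\lambda^2\Pi_t,\qquad \|a_t\|^2\le L^2\Pi_t/n .
$$
Let $\mathcal E_1$ be the event of Lemma 2. On $\mathcal E_1$, summing over $t$ gives $\|a_+\|\le L\alpha^{-1}\sqrt{40\kappa/n}$, which implies the stated bound. On the same event, $|r_T^\top\delta|\le2^{-T}\lambda\|\delta\|_1$.

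It remains to bound the double sum in (5). Let $\mathcal F_t=\sigma(B_1,\dots,B_t)$, so that $K_t$ and $r_{t-1}$ are $\mathcal F_{t-1}$-measurable. The variants outside $K_1$ are assigned independently, and $j$ falls in $B_t$ with probability $\pi_jq_t$. Given $\mathcal F_{t-1}$, the indicators $\mathbf 1\{j\in B_t\}$ for $j\notin K_t$ are therefore independent, with means $\pi_jq_t/(1-\pi_jQ_t)$. For $j\in S\setminus K_t$, put $\mu_{tj}=E[w_{tj}\mid\mathcal F_{t-1}]$. Then
$$
|\mu_{tj}-1|=\frac{|\pi_j-\rho|}{\rho(1-\pi_jQ_t)}\le2\eta,\qquad
\operatorname{Var}(w_{tj}\mid\mathcal F_{t-1})\le\frac{\mu_{tj}}{p_t}\le\frac3{\rho q_t}.
$$

Write $w_{tj}-1=(\mu_{tj}-1)+(w_{tj}-\mu_{tj})$. On $\mathcal E_1$, the first part contributes at most
$$
2\eta\lambda\|\delta\|_1\sum_{t\ge1}2^{1-t}=4\eta\lambda\|\delta\|_1 .
$$
The second part contributes $M=\sum_{t}\sum_{j\in S\setminus K_t}Y_{tj}$, where $Y_{tj}=(w_{tj}-\mu_{tj})r_{t-1,j}\delta_j$.

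We bound $M$ by the argument of Bercu and Touati (2008). For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence every centered variable $Y$ with finite variance satisfies
$$
E\exp\{zY-z^2(Y^2+EY^2)/2\}\le1\qquad(z\in\mathbb R).
$$
Let $W=\sum_{t,j}(Y_{tj}^2+E[Y_{tj}^2\mid\mathcal F_{t-1}])$. Successive conditioning gives $E\exp(zM-z^2W/2)\le1$. By Markov's inequality, for any constant $\bar W$,
$$
P\big(|M|>\sqrt{2u\bar W},\ W\le\bar W\big)\le2e^{-u}. \tag{6}
$$

To bound $W$ without reference to $\xi$, define
$$
U_t=\sum_{j\in S\setminus K_t}\delta_j^2\big\{(w_{tj}-\mu_{tj})^2+\operatorname{Var}(w_{tj}\mid\mathcal F_{t-1})\big\},\qquad U=\sum_{t=1}^T4^{2-t}q_tU_t .
$$
Then $EU_t\le6\|\delta\|^2/(\rho q_t)$, so $EU\le32\|\delta\|^2/\rho$. On $\mathcal E_1$ we have $\Pi_{t-1}\le4^{2-t}q_t$ for every $1\le t\le T$, and hence $W\le\lambda^2U$.

Let $\mathcal E=\mathcal E_1\cap\{U\le32\|\delta\|^2/(\alpha\rho)\}$. This event has probability at least $1-3\alpha$ and does not involve $\xi$. Applying (6) with $\bar W=32\lambda^2\|\delta\|^2/(\alpha\rho)$ finishes the proof. $\square$

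**Proof of Lemma 1.** Consider the compact convex set
$$
\{X_{I_2}^\top a+r:\ \|a\|\le L\|v\|/\sqrt n,\ \|r\|_\infty\le\lambda\|v\|\}.
$$
Its support function at $b$ is $\|v\|(Ln^{-1/2}\|X_{I_2}b\|+\lambda\|b\|_1)$. By (3), this is at least $v^\top b$ for every $b$. So the set contains $v$. $\square$

**Proof of Lemma 2.** Let $N=|S_p\setminus K_1|$. By Markov's inequality, $N\le m/\alpha$ with probability at least $1-\alpha$. Condition on such an $S_p$. Since $p_l\ge\rho q_l$,
$$
\|w_l\|^2\le|K_1|+N+|B_l|/(\rho q_l)^2 .
$$
The batch sizes are multinomial, so $E\prod_{l\in J}|B_l|\le\prod_{l\in J}Nq_l$ for any set $J$ of distinct indices. Expanding the product gives
$$
E[\Pi_t\mid S_p]\le\prod_{l=1}^t\lambda^2\Big(|K_1|+N+\frac N{\rho^2q_l}\Big)\le\frac{5\kappa}\alpha\Big(\frac{5T\kappa}\alpha\Big)^{t-1}\le\frac{5\kappa}\alpha\,8^{1-t}.
$$
Thus $E[\sum_{t=1}^T4^{t-1}\Pi_t\mid S_p]\le10\kappa/\alpha$. A second application of Markov's inequality gives the first bound in the lemma. The second follows from $T\kappa\le\alpha^2/40$. $\square$

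### A.2 Proof of Theorem 2

**Proof of Theorem 2.** Since $m\ge\rho s$, the condition on $m$ implies $s\log d=O(n/\log n)$, so Lemma 3 applies. On its event, $\kappa\le Cm\log d/(\rho^2n)$ and $2^{-T}\lambda\|\delta\|_1=o(n^{-1})$.

The vector $a_0$ depends only on $X$. Hence $a_0^\top\epsilon$ is $N(0,\sigma^2\|a_0\|^2)$ given $X$.

The vector $a_+$ is supported on $I_2$. This vector, the event $\mathcal E$ and the event of Lemma 3 are functions of $X$, $\epsilon_{I_1}$, $S_p$ and the batches. Given these, $a_+^\top\epsilon$ is $N(0,\sigma^2\|a_+\|^2)$.

Suppose that $T\kappa\le\alpha^2/40$. For each $j$ and each $u\ge1$, Theorem 1 then gives
$$
|\hat\beta_j-\beta_{0j}-a_0^\top\epsilon|\le C\sqrt u\,\Big\{\frac1\alpha\sqrt{\frac\kappa n}+\frac{s\log d}n\Big(\eta+\frac1{\sqrt{\alpha\rho s}}\Big)+\frac1n\Big\}. \tag{7}
$$
This fails only on a common event of probability at most $3\alpha+o(1)$, and on a $j$-dependent event of probability at most $4e^{-u}$. Part (i) follows by taking $\alpha$ in (7) to be a small constant and $u$ a large one, and using Lemma 3(c).

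For part (ii), let $\alpha\to0$ so slowly that, by (4), the condition $T\kappa\le\alpha^2/40$ holds and the right side of (7) is at most $\varepsilon_n\sqrt{u/n}$ for some $\varepsilon_n\to0$. Taking $u=1/\varepsilon_n$ and using Lemma 3 gives asymptotic normality.

Taking $u=2\log d$ and a union bound shows that the remainders in (7) are $o_p(\sqrt{\log d/n})$ uniformly in $j$. The largest absolute value of $d$ standard normal variables is at most $\sqrt{2\log d}$ with probability tending to one. This proves the bound on $\max_j|Z_j|$. The bound on the standard errors follows from Lemma 3. $\square$

**Proof of Lemma 3.** (a) We use the matrix deviation inequality of Liaw et al. (2017). Let $Z$ have $N$ independent isotropic sub-Gaussian rows, let $\mathcal U$ be a bounded set, and let $g$ be a standard Gaussian vector. Then, with probability at least $1-2e^{-t^2}$,
$$
\sup_{z\in\mathcal U}\big|\|Zz\|-\sqrt N\|z\|\big|\le C\Big(E\sup_{z\in\mathcal U}|g^\top z|+t\sup_{z\in\mathcal U}\|z\|\Big).
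$$
For either half $I$, take $Z=X_I\Sigma^{-1/2}$, $t=\sqrt n/C_0$ and $\mathcal U=\{\Sigma^{1/2}b:\|b\|=1,\ \|b\|_1\le1/\lambda\}$. The right side is at most $C\sqrt n/C_0$. For large $C_0$, this gives $\|X_Ib\|\ge\sqrt n/L$ for all such $b$. Every other unit vector has $\lambda\|b\|_1>1$. This proves (3).

(b) We follow Bickel et al. (2009). With probability tending to one, $\|X_{I_1}^\top\epsilon_{I_1}\|_\infty\le n\lambda/2$. The error $e$ of the Lasso before thresholding then satisfies
$$
n^{-1}\|X_{I_1}e\|^2\le3\lambda\|e_S\|_1-\lambda\|e_{S^c}\|_1 .
$$
Hence $\|e\|_1\le4\sqrt s\|e\|$. Once $\lambda\sqrt s\le1/8$, part (a) gives $\|e\|\le12L^2\lambda\sqrt s$. Thresholding retains at most $s+\|e\|^2/\lambda^2$ entries and adds at most $\lambda\sqrt s$ to the Euclidean error. The $\ell_1$ bound follows by Cauchy–Schwarz.

(c) Let $\hat\Sigma=X^\top X/n$. The entries of $\hat\Sigma\Sigma^{-1}-I$, $\Sigma^{-1}\hat\Sigma\Sigma^{-1}-\Sigma^{-1}$ and $\hat\Sigma-\Sigma$ are averages of centered sub-exponential variables. By Bernstein's inequality, all are at most $\lambda$ in absolute value with probability tending to one. Then $X\Sigma^{-1}e_j/n$ is feasible for the program defining $a_0$, which gives the upper bound. The constraint $X_j^\top a_0\ge1-\lambda$, where $X_j$ is the $j$th column, gives the lower bound.

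Finally, given the first half, $E(x_i^\top\delta)^2\le C\|\delta\|^2=o_p(1)$ for $i\in I_2$. Hence $\hat\sigma/\sigma\to1$ in probability. $\square$

### A.3 Proof of Theorem 3

Write one observation as $(x_1,y,z)$, where $x_1$ now denotes the first covariate and $z$ collects covariates $2,\dots,d$. Put $\nu^2=\log d/(32n)$.

Call a $(d-1)\times2$ matrix $\Theta=(\gamma,b)$ *admissible* if it has at most $n/\log d$ nonzero rows and all its entries lie in $[-\nu,\nu]$. Such a matrix has $\|\Theta\|\le1/4$. Let $P_\Theta$ be the law of $n$ independent centered Gaussian observations with covariance
$$
\begin{pmatrix}I&\Theta^\top\\ \Theta&I\end{pmatrix}.
$$
The eigenvalues of this matrix lie in $[3/4,5/4]$, so the design and the errors meet the requirements of $\mathcal P$. The regression coefficients of $y$ on $x_1$ and on $z$ are, respectively,
$$
\theta=-\frac{\gamma^\top b}{1-\|\gamma\|^2}\qquad\text{and}\qquad b-\theta\gamma. \tag{8}
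$$

We use two standard facts. First, for cross-covariance matrices of norm less than one, with any number of columns, Gaussian integration gives
$$
\int\frac{dP_\Theta\,dP_{\Theta'}}{dP_0}=\det(I-\Theta^\top\Theta')^{-n}. \tag{9}
$$
Second, a hypergeometric variable $O$ has a moment generating function no larger than that of the corresponding binomial (Hoeffding, 1963). Hence, for $t\ge0$,
$$
Ee^{tO}\le\exp\{(e^t-1)EO\}. \tag{10}
$$

For $A\subseteq\{2,\dots,d\}$, let $\Theta^A$ be $\Theta$ with the rows outside $A$ set to zero. The next lemma says that unlisted rows cannot be detected.

**Lemma 4.** *Let $d\ge n^3$ and $|A|\le n$. Let $\Theta$ be obtained from a fixed admissible matrix by permuting its rows outside $A$ uniformly at random. Then the total variation distance between the mixture $EP_\Theta$ and $P_{\Theta^A}$ tends to zero, uniformly in $A$ and the matrix.*

**Proof of Theorem 3.** For each $\Delta_i$, we construct null and alternative mixtures with separation at least $c\Delta_i$ and total variation distance at most $1/2$. In every construction $\pi_1=\rho$, so the listing of variant 1 carries no information. Put $A=S_p\setminus\{1\}$.

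*The bound $\Delta_1$.* Take $\Sigma=I$, $\sigma=1$, and $\pi_j=0$ for $j>1$. Compare $\beta_0=0$ with $\beta_0=e_1/(2\sqrt n)$. The Kullback–Leibler divergence is $1/8$, so the distance is at most $1/4$ by Pinsker's inequality.

*The bound $\Delta_2$.* Put
$$
h=s-1,\qquad \zeta=\tfrac14\min\Big\{1,\ \eta+\sqrt{\tfrac{1-\rho}{\rho s}}\Big\},\qquad \zeta_0=\min(\zeta,\eta).
$$
Let $\Theta=(\nu\mathbf 1_H,\nu\mathbf 1_H)$, where $H\subseteq\{2,\dots,d\}$ is uniform given its size. Set $\pi_j=0$ outside $H\cup\{1\}$.

- Under the null, $|H|=h$ and $\pi_j=\rho(1-\zeta_0)$ on $H$.
- Under the alternative, $|H|\sim\mathrm{Bin}(h,1-\zeta)$ and $\pi_j=\rho$ on $H$.

By (8), the support lies in $H\cup\{1\}$, and the first coefficient is $\theta(|H|)$, where $\theta(k)=-\nu^2k/(1-\nu^2k)$. Replace $y$ by $y-\theta(h)x_1$, which is a fixed bijection of the data. All the resulting laws belong to $\mathcal P$, and $\beta_{01}=0$ under the null.

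Under the alternative, $|\beta_{01}|\ge\nu^2(h-|H|)$. Since $\zeta h\ge c\sqrt s\to\infty$, with probability tending to one this is at least $\nu^2\zeta h/2\ge c\Delta_2$. Conditioning on that event changes the mixture by $o(1)$ in total variation.

For the unconditioned mixtures, apply Lemma 4 given $A$ and $|H|$. Under either hypothesis, the data given $A$ are then within $o(1)$ of $P_{\Theta^A}$, which depends only on $A$. The set $A$ is uniform given its size. Its size is $\mathrm{Bin}(h,\rho(1-\zeta_0))$ under the null and $\mathrm{Bin}(h,\rho(1-\zeta))$ under the alternative.

We have $0\le\zeta-\zeta_0\le\frac14\sqrt{(1-\rho)/(\rho s)}$. The Kullback–Leibler divergence between the two binomial laws is therefore at most
$$
\frac{h\rho^2(\zeta-\zeta_0)^2}{\frac34\rho(1-\rho)}\le\frac1{12}.
$$
So the total variation distance between the mixtures is at most $\sqrt{1/24}+o(1)$.

*The bound $\Delta_3$.* Put
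$$
g=\Big\lfloor\min\Big(\frac m\rho,\frac n{\log d}\Big)\Big\rfloor-1\ge s-1,\qquad h=\min\big(s-1,\lfloor\sqrt{g/\rho}\rfloor\big),\qquad \omega^2=\frac1{2000n}.
$$
Then $\nu^2g\le1/32$ and $\rho h^2\le g$. Let $G$ be a uniform $g$-subset of $\{2,\dots,d\}$, and let $H$ be a uniform $h$-subset of $G$. Set $\pi_j=\rho$ on $G\cup\{1\}$ and $\pi_j=0$ elsewhere, so that $\sum_j\pi_j\le m$. Take $\gamma=\nu\mathbf 1_G$.

- Under the null, $b=0$, so $\beta_0=0$.
- Under the alternative, $b=\omega(\mathbf 1_H-\nu^2h\mathbf 1_G)$. By (8), the coefficients are $-\nu\omega h$ on $x_1$ and $\omega\mathbf 1_H$ on $z$.

Both matrices are admissible, both laws belong to $\mathcal P$, and $\nu\omega h\ge c\Delta_3$.

The set $A$ has the same law under both hypotheses. Apply Lemma 4 given $A$ and $J=H\cap A$. At a cost of $o(1)$, we may replace $\Theta$ by $(\nu\mathbf 1_A,0)$ under the null and by $(\nu\mathbf 1_A,b_J)$ under the alternative, where $b_J=\omega(\mathbf 1_J-\nu^2h\mathbf 1_A)$. Let $\ell_J$ be the likelihood ratio of these two laws. They have the same design distribution. Whitening the design and applying (9) gives
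$$
E_0[\ell_J\ell_{J'}\mid A]=(1-D)^{-n},\qquad D=b_J^\top b_{J'}+\frac{\nu^2(\mathbf 1_A^\top b_J)(\mathbf 1_A^\top b_{J'})}{1-\nu^2|A|}.
$$

Call $(A,J)$ *regular* if $|A|\le20\rho g$ and $|J|\le20\rho h$. By Markov's inequality, this has probability at least $0.9$. If $(A,J)$ and $(A,J')$ are regular, then $|\mathbf 1_A^\top b_J|$ and $|\mathbf 1_A^\top b_{J'}|$ are at most $20\omega\rho h$. Therefore
$$
D\le\omega^2\Big(|J\cap J'|+\nu^4h^2|A|+\tfrac{32}{31}\cdot400\,\nu^2\rho^2h^2\Big)\le\omega^2(|J\cap J'|+14)\le\tfrac12 .
$$
It follows that $(1-D)^{-n}\le\exp\{(|J\cap J'|+14)/1000\}$.

Let $J'$ be a conditionally independent copy of $J$ given $A$. Given a regular $(A,J)$, the overlap $|J\cap J'|$ is hypergeometric with mean $|J|h/g\le20$. Let $\bar\ell$ be the average of $\ell_J\mathbf 1\{(A,J)\text{ regular}\}$ over $J$ given $A$. By (10),
$$
E_0\bar\ell^{\,2}\le\exp\{0.014+20(e^{0.001}-1)\}\le1.05,\qquad 0.9\le E_0\bar\ell\le1 .
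$$
Consequently, the total variation distance is at most
$$
0.1+E_0(\bar\ell-1)_++o(1)\le0.1+\tfrac12\sqrt{1.05-1.8+1}+o(1)=0.35+o(1).
$$
Using the construction for the largest $\Delta_i$ proves the theorem. $\square$

**Proof of Lemma 4.** Let $\Gamma=I-(\Theta^A)^\top\Theta^A$. This $2\times2$ matrix is not random, and $\Gamma\succeq\frac{15}{16}I$. Replace $(x_1,y)^\top$ by $\Gamma^{-1/2}\{(x_1,y)^\top-(\Theta^A)^\top z\}$. This bijection turns $P_{\Theta^A}$ into $P_0$. It turns $P_\Theta$ into $P_{\tilde\Theta}$, where $\tilde\Theta=(\Theta-\Theta^A)\Gamma^{-1/2}$.

For two independent permutations, let $O$ be the number of rows outside $A$ that are nonzero in both. Then
$$
\|\tilde\Theta^\top\tilde\Theta'\|\le\min\big(\tfrac{32}{15}\nu^2O,\ \tfrac1{15}\big).
$$
Hence the right side of (9) is at most
$$
(1-\|\tilde\Theta^\top\tilde\Theta'\|)^{-2n}\le\exp(3n\|\tilde\Theta^\top\tilde\Theta'\|)\le d^{O/5}.
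$$
The variable $O$ is hypergeometric with mean at most $2n^2/d$. By (10), the chi-squared divergence is at most $\exp(2n^2d^{-4/5})-1$. This tends to zero because $d\ge n^3$. $\square$

### A.4 Proofs of the Corollaries

**Proof of Corollary 1.** Since $m=O(\rho s)$ and $\log n\le\log d$,
$$
\frac{m\log d\log n}{\rho^2n}\le\frac{CN_*}{\rho s},\qquad \frac{s\log d}{\sqrt n\sqrt{\rho s}}=\sqrt{\frac{N_*}{\rho s}}.
$$
So (4) holds if $\rho s/N_*\to\infty$. If instead $\rho s/N_*\to0$, then $\sqrt n\Delta_2=\min\{\sqrt{N_*},\sqrt{N_*/(\rho s)}\}\to\infty$, and Theorem 3 applies. $\square$

**Proof of Corollary 2.** Condition also on $S_p\cap K_1$. This fixes the working recall $\rho$ and leaves the law of the indicators outside $K_1$ unchanged. The proof of Theorem 1 uses only those indicators, and does not use $m\ge\rho s$. It therefore applies with $\eta=|\rho_*/\rho-1|$ whenever this is at most one.

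By Chebyshev's inequality, $\eta=O_p\{(\rho_*k_n)^{-1/2}\}=o_p(1)$. Since $k_n\le s$ for large $n$, both conditions in (4) hold in probability. The vector $a_+$ is still independent of $\epsilon_{I_2}$, so the proof of Theorem 2(ii) applies. $\square$
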